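\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}
\newcommand{\ej}{\varepsilon_{\mathrm{Jacobi}}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\title{A Short Convergence Proof for the\\ Chebyshev--Gauss--Seidel Diffusion Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei and Huang bounded the total variation error of a Chebyshev--Gauss--Seidel diffusion sampler whose order may grow logarithmically with the number of steps. We give a short, self-contained proof of a sharper bound. The error telescopes into one-step errors started from the true marginals. Within a step, the position and its Jacobian solve a single holomorphic ODE, so Cauchy's estimate and one contraction inequality control both. The original argument tacitly treats each step of the sampler as injective, and we show by example that the theorem as printed is false without some such condition. We prove the bound for the original sampler under this tacit condition, and with no extra condition when the scores are exact. After a rescaling of the initial guess for the inner iterations, we prove it under exactly the original assumptions.
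\end{abstract}

\noindent\textbf{Keywords:} diffusion models, probability flow ODE, collocation, Cauchy estimates

\section{Introduction}

\subsection{Diffusion models}
A diffusion model corrupts a data point $X_0\in\R^d$ by Gaussian noise in $T$ steps, which produces laws $q_1,\dots,q_T$, the last of them nearly standard normal. The probability flow ODE \cite{song} carries each $q_t$ back to $q_{t-1}$. A deterministic sampler solves this ODE numerically from a Gaussian starting point, with estimated scores in place of the true ones. One asks how far the law $p_1$ of its output is from $q_1$.

\subsection{Training-free acceleration and the higher-order theory}
Li, Zhou, Wei and Chen \cite{lzwc} analyzed a sampler that interpolates the velocity at a fixed number $K$ of times in each step. Wei and Huang \cite{wh} used Chebyshev--Lobatto nodes and Gauss--Seidel sweeps, and let $K$ grow. For $T\gtrsim d\log^4T$ and $2\le K\le c\log T$, their Theorem~1 asserts that
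\begin{equation}\label{eq:wh}
\begin{split}
\TV(q_1,p_1)\lesssim{}& d^2K\log^2T\Big(\frac{M_0Kd\log^2T}{T}\Big)^K
+d\log^{5/2}T\sqrt{\log K}\,\ej\\
&+d^{3/2}\log^{7/2}T\log K\,\es+T^{-K_1},
\end{split}
\end{equation}
where $\es$ and $\ej$ are root mean square errors of the score and its Jacobian.

Their argument is the only one we know. It bounds high derivatives by nested recursions for Taylor coefficients, analyzes positions and Jacobians separately, and follows a density ratio along the whole numerical trajectory up to a stopping time. Several parts are deferred to \cite{lwcc,lzwc}. It also computes the density after a step from a single preimage \cite[Lemma~2(b)]{wh}. This presupposes that the step is injective, which the stated assumptions do not guarantee.

\subsection{Main contributions}
Our main contribution is the proof in Section~\ref{sec:proof}. It uses no lemma from the diffusion literature and rests on three observations.
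\begin{enumerate}
\item A map cannot increase total variation. It is therefore enough to study one step started from $q_t$, which is also the law under which the score errors are measured. No stopping time is needed, and the sampler's own trajectory never has to be shown typical.
\item The pair (position, Jacobian) solves one ODE, and the sampler applies the same Gauss--Seidel rule to the pair. With the nuclear norm on the Jacobian, the error of the pair is just what the change of variables formula requires.
\item Near a typical point this ODE is holomorphic. One bound on its vector field replaces all the derivative recursions.
\end{enumerate}
We also settle the role of injectivity; see Table~\ref{tab}. Because of its last row, the statement of \cite{wh} cannot be proved word for word. The first two rows are proved entirely in Section~\ref{sec:proof}.

\begin{table}[h]
\centering
\caption{Status of \eqref{eq:wh} under the assumptions of \cite{wh}. The two starts are defined in \eqref{eq:start}.}\label{tab}
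\begin{tabular}{llll}
\toprule
start of the sweeps & further condition & bound \eqref{eq:wh} & reference\\
\midrule
plain, as in \cite{wh} & injective steps (tacit in \cite{wh}) & holds & Theorem~\ref{thm}(a)\\
plain & exact scores & holds & Theorem~\ref{thm}(b)\\
rescaled & none & holds & Theorem~\ref{thm}(c)\\
plain & none & can fail & Proposition~\ref{prop}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other related work}
The use of analyticity is not new. Gao and Jiao \cite[Theorem~3.1]{gj1} extend the denoiser holomorphically by reweighting a posterior with a bounded exponential moment. Our Lemma~\ref{lem:reg}(a) is that argument, with the dimension and the nuclear norm tracked. In \cite{gj2} they find sharp radii and extend exact trajectories to complex time. Collocation is used for sampling in \cite{lsv}, where Chebyshev weights are also bounded by a constant, and for diffusions and flows in \cite{gcs,becker}. The last of these works with holomorphic trajectories. The preprint \cite{query} uses complex Picard steps for a different sampler and proves injectivity of those steps outside an exceptional set.

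Comparing densities through Jacobian determinants follows \cite{lwcc,lzwc}, and telescoping one-step errors is a standard device. Li, Di and Gu \cite{ldg} measure errors under the true marginals, assume invertible steps explicitly, and show that score accuracy alone is not enough. Huang, Huang and Lin \cite{hhl} treat Runge--Kutta schemes when the estimated score has bounded derivatives. Appendix~\ref{app:inj} adapts the maximal function method for finding large sets on which a Sobolev function is Lipschitz \cite{af,haj}, which was applied to flows in \cite{cdl}.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm on $\R^d$ or $\mathbb C^d$, and $D$ for the Jacobian in the space variable. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. They satisfy $\|A\|\le\|A\|_*\le d\|A\|$ and $\|AB\|_*\le\min\{\|A\|_*\|B\|,\|A\|\|B\|_*\}$. A law and its density share a symbol, and $F_\#q$ is the image of $q$ under $F$. The letter $C$ and the symbols $\lesssim$, $\asymp$, $O(\cdot)$ stand for constants that depend at most on the fixed parameters $c_0,c_1,c_R,K_1,C_3$ below.

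\subsection{Organization}
Sections~\ref{sec:pre} and~\ref{sec:alg} describe the model and the sampler. The results are stated in Section~\ref{sec:main}, and the main proof occupies Section~\ref{sec:proof}. After a brief discussion, two appendices treat the rescaled start and the counterexample.

\section{Preliminaries}\label{sec:pre}
\paragraph{Forward process.}
Given $\beta_t\in(0,1)$, put $\bar\alpha_t=\prod_{k\le t}(1-\beta_k)$. Let $Z\sim\mathcal N(0,I_d)$ be independent of $X_0$, and set
\[
\bar X_\tau=\sqrt{1-\tau}\,X_0+\sqrt\tau\,Z,\qquad s^\star_\tau=\nabla\log p_{\bar X_\tau},\qquad q_t=\operatorname{Law}(\bar X_{1-\bar\alpha_t}).
\]

\paragraph{Reverse process.}
The probability flow ODE is
$\frac{d}{d\tau}\big(x_\tau/\sqrt{1-\tau}\big)=-\frac12(1-\tau)^{-3/2}s^\star_\tau(x_\tau)$, run with $\tau$ decreasing.

\paragraph{Two classical facts.}
Besides the inequalities of Jensen, Markov, Pinsker and Cauchy, Section~\ref{sec:proof} uses the following.
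\begin{itemize}
\item[(F1)] \emph{Existence theorem for holomorphic ODEs} \cite{hille}. In a finite-dimensional complex normed space, let $V(\theta,W)$ be holomorphic for $|\theta|<R$ and $\|W-W_0\|<1$, with $\|V\|\le B<1/R$. Then $W'=V(\theta,W)$, $W(0)=W_0$, has a holomorphic solution on $|\theta|<R$, and $\|W(\theta)-W_0\|\le B|\theta|$.
\item[(F2)] \emph{Area formula} \cite{eg}. If a $C^1$ map $F:\R^d\to\R^d$ is injective on a Borel set $S$, then $\int_{S\cap F^{-1}(A)}\rho(F)\,|\det DF|\le\rho(A)$ for every density $\rho$ and Borel set $A$.
\end{itemize}

\section{The Chebyshev--Gauss--Seidel sampler}\label{sec:alg}
Let $\theta_j=\frac12\big(1-\cos\frac{j\pi}{K-1}\big)$ for $0\le j<K$, let $\ell_j$ be the Lagrange basis polynomials for these nodes, and put
\[
a_{ij}=\int_0^{\theta_i}\ell_j(\theta)\,d\theta,\qquad \Delta_t=\bar\alpha_{t-1}-\bar\alpha_t,\qquad \tau_{t,j}=1-\bar\alpha_t-\theta_j\Delta_t .
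\]
The sampler draws $Y_T\sim\mathcal N(0,I_d)$. For $t=T,\dots,2$, it performs sweeps $n=0,\dots,N-1$ with the estimated scores $s_\tau$. Each sweep keeps $x_0^{(n+1)}=Y_t$ and computes, for $i=1,\dots,K-1$ in turn,
\begin{equation}\label{eq:alg}
\frac{x_i^{(n+1)}}{\sqrt{1-\tau_{t,i}}}=\frac{Y_t}{\sqrt{1-\tau_{t,0}}}+\sum_{j=0}^{K-1}\frac{\Delta_t\,a_{ij}}{2(1-\tau_{t,j})^{3/2}}\,s_{\tau_{t,j}}\big(x_j^{(n')}\big),
\qquad n'=\begin{cases}n+1,&j<i,\\ n,&j\ge i.\end{cases}
\end{equation}
The result of the step is $Y_{t-1}=\Phi_t(Y_t):=x^{(N)}_{K-1}$, and $p_t$ is the law of $Y_t$. We allow two initial guesses:
\begin{equation}\label{eq:start}
x_j^{(0)}=Y_t\quad\text{(plain start)},\qquad\qquad
x_j^{(0)}=\sqrt{\frac{1-\tau_{t,j}}{1-\tau_{t,0}}}\;Y_t\quad\text{(rescaled start)}.
\end{equation}
With the plain start, this is Algorithm~1 of \cite{wh}.

\section{Main Results}\label{sec:main}
\subsection{Assumptions}
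The schedule and the assumptions are those of \cite{wh}. Fix $c_0,c_R,K_1\ge1$ and let
\[
\beta_1=T^{-c_0},\qquad \beta_t=\frac{c_1\log T}{T}\min\Big\{\beta_1\Big(1+\frac{c_1\log T}{T}\Big)^t,1\Big\}\quad(t\ge2).
\]
As in \cite{wh}, the constant $c_1$ must be sufficiently large. We take $c_1\ge4(c_0+c_R+K_1)$.

\begin{assumption}[Target distribution]\label{as1}
$\E|X_0|^2\le T^{2c_R}$.
\end{assumption}

\begin{assumption}[Score accuracy]\label{as2}
The iterates of step $t$, started from $Y_t\sim q_t$, satisfy
\[
\frac1{T(N+1)K}\sum_{t=2}^T\sum_{j=0}^{K-1}\sum_{n=0}^N\E_{Y_t\sim q_t}\big|(s_{\tau_{t,j}}-s^\star_{\tau_{t,j}})(x_j^{(n)})\big|^2\le\es^2 .
\]
\end{assumption}

\begin{assumption}[Jacobian accuracy]\label{as3}
Each $s_{\tau_{t,j}}$ is $C^1$, and
\[
\frac1{T(N+1)K}\sum_{t=2}^T\sum_{j=0}^{K-1}\sum_{n=0}^N\E_{Y_t\sim q_t}\big\|(Ds_{\tau_{t,j}}-Ds^\star_{\tau_{t,j}})(x_j^{(n)})\big\|^2\le\ej^2 .
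\]
\end{assumption}

\subsection{Convergence guarantees}
We measure the failure of injectivity by
\[
\omega_t=\inf\{q_t(S^c):\ S\text{ is a Borel set on which }\Phi_t\text{ is injective}\}.
\]
The identity $p_{t-1}(\Phi_t)\,|\det D\Phi_t|=p_t$ behind \cite[Lemma~2(b)]{wh} presupposes $\omega_t=0$.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as1}--\ref{as3} hold. There are constants $C_2,C_3,M_0$ such that, if
\[
T\ge C_2d\log^4T,\qquad N=\lceil C_3K\log T\rceil,\qquad 2\le K\le\log T,
\]
then with either start
\begin{equation}\label{eq:main}
\TV(q_1,p_1)\lesssim (d+\log T)\log T\Big(\frac{M_0(d+\log T)\log T}{T}\Big)^K+\mathcal E+T^{-K_1}+\sum_{t=2}^T\omega_t,
\end{equation}
where $\mathcal E=K\log^{3/2}T\,\big(d\,\ej+\sqrt{d+\log T}\,\es\big)$. The last sum can be deleted, and \eqref{eq:wh} holds, in each of the following cases:
\begin{itemize}
\item[(a)] the maps $\Phi_t$ are injective outside null sets;
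\item[(b)] the scores are exact;
\item[(c)] the rescaled start is used.
\end{itemize}
\end{theorem}

\begin{remark}
Since $d+\log T\le Kd\log T$, $\sqrt{d+\log T}\lesssim\sqrt{d\log T}$ and $K\le\log T$, the first three terms of \eqref{eq:main} are at most a constant times the right side of \eqref{eq:wh}. Up to logarithms, the prefactor $d^2$ improves to $d$, and the coefficient of $\es$ improves from $d^{3/2}$ to $d^{1/2}$. Case (b) gives the exact-score complexity $\widetilde O(d^{1+o_T(1)}\varepsilon^{-1/K_1})$ of \cite{wh} for the unchanged algorithm.
\end{remark}

The last sum in \eqref{eq:main} cannot always be deleted.

\begin{proposition}\label{prop}
Let $d=1$, $K=3$, $c_R\ge4$ and $N=\lceil C_3K\log T\rceil$, with any fixed $C_3>0$. For all large $T$ there are a point mass target and smooth score estimates such that the sampler with the plain start satisfies Assumptions~\ref{as1}--\ref{as3} with $\es,\ej=O(T^{-1/4})$, and yet $\TV(q_1,p_1)\ge\frac23-o(1)$. The right side of \eqref{eq:wh} tends to $0$ in this example.
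\end{proposition}

\section{Proof of the main result}\label{sec:proof}
Put
\[
h=\frac{16c_1\log T}{T},\qquad L=d+(K_1+1)\log T,\qquad r=\frac1{80\sqrt L},\qquad \eta=MhL,
\]
where $M\ge80$ is an absolute constant fixed in Lemma~\ref{lem:reg}. By taking $C_2$ large we may assume that $T$ is as large, and $hL$ as small, as we wish. In particular $1/T\le\eta\le1/100$. We first record the elementary properties of the schedule and the weights.

\begin{lemma}\label{lem:basic}
We have $\Delta_t\le h\bar\alpha_t(1-\bar\alpha_t)$, $\ \TV(q_T,p_T)\le T^{-K_1}$, and $\sum_j|a_{ij}|\le2$.
\end{lemma}

\begin{proof}
Let $a=h/16\le\frac12$, $m_t=\beta_t/a$ and $\Sigma_t=\sum_{k\le t}\beta_k$. Then $m_2\le4\beta_1$, and $m_{t+1}\le m_t+\beta_t$ for $t\ge2$. Hence $m_t\le\min\{1,4\Sigma_t\}\le8(1-e^{-\Sigma_t})\le8(1-\bar\alpha_t)$. Since $\Delta_t\le2\bar\alpha_t\beta_t$, the first claim follows.

For $t\ge T/2$ we have $(1+a)^t\ge T^{c_1/4}\ge1/\beta_1$, so $\beta_t=a$. Thus $\bar\alpha_T\le T^{-c_1/2}$. Convexity gives $\operatorname{KL}(q_T\|p_T)\le\bar\alpha_T(\E|X_0|^2+d)$, and Pinsker's inequality gives the second claim.

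The third is a mean square argument in the manner of Erd\H os and Tur\'an \cite{et}. Let $P=\sum_j\operatorname{sign}(a_{ij})\ell_j$ and write $p(\varphi)=P(\frac{1-\cos\varphi}2)=\sum_{k<K}\gamma_k\cos k\varphi$. The mean of $p^2$ over the $2(K-1)$ points $j\pi/(K-1)$ of the circle is at most $1$. By discrete orthogonality, it equals the mean over the whole circle plus $\gamma_{K-1}^2/2$. Therefore $\sum_j|a_{ij}|\le\int_0^1|P|\le\frac12\int_0^\pi|p|\le\pi/2$.
\end{proof}

\paragraph{Step 1: reducing to a single step.}
Since $p_{t-1}=(\Phi_t)_\#p_t$ and maps do not increase total variation, $\TV(q_{t-1},p_{t-1})\le\TV(q_{t-1},(\Phi_t)_\#q_t)+\TV(q_t,p_t)$. Hence
\begin{equation}\label{eq:tele}
\TV(q_1,p_1)\le T^{-K_1}+\sum_{t=2}^T\TV\big(q_{t-1},(\Phi_t)_\#q_t\big).
\end{equation}

Fix $t$. We rescale the step to have unit length and unit initial noise. With $\tau_0=1-\bar\alpha_t$, define the following functions of the local time $\theta\in[0,1]$:
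\[
\tau=\tau_0-\theta\Delta_t,\qquad b=\sqrt{\frac{\tau_0(1-\tau)}{1-\tau_0}},\qquad
\lambda=\frac{b^2}{\tau}=1+\frac{\theta\Delta_t}{\tau(1-\tau_0)},\qquad \kappa=\frac{\Delta_t}{2\tau(1-\tau)} .
\]
Even for complex $|\theta|<1/\eta$, Lemma~\ref{lem:basic} gives $|\tau-\tau_0|\le\frac12\tau_0(1-\tau_0)$, and so
\begin{equation}\label{eq:kl}
|\kappa|\le2h,\qquad|\lambda-1|\le2h|\theta|\le\frac1{40L}.
\end{equation}
Let $X=\sqrt{(1-\tau_0)/\tau_0}\,X_0$, and let $\rho_\theta$ be the density of $\bar X_\tau/b=X+\lambda^{-1/2}Z$. In the variable $u=x/b$, the velocity of the probability flow is
\[
v(\theta,u)=\frac{\kappa\tau}{b}s^\star_\tau(bu)=\frac\kappa\lambda\nabla\log\rho_\theta(u)=-\kappa\,\E\big[u-X\mid X+\lambda^{-1/2}Z=u\big].
\]
Because $(1/\lambda)'=-2\kappa/\lambda$, the heat equation for $\rho_\theta$ reads
\begin{equation}\label{eq:cont}
\partial_\theta\rho_\theta+\operatorname{div}(\rho_\theta v)=0 .
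\end{equation}
Let $f_j(u)=\frac{\kappa\tau}b(s_\tau-s_\tau^\star)(bu)$, with the coefficients taken at $\theta=\theta_j$. For the input $y=Y_t/b(0)$, the rule \eqref{eq:alg} becomes
\begin{equation}\label{eq:gs}
u_i^{(n+1)}=y+\sum_ja_{ij}\big[v(\theta_j,u_j^{(n')})+f_j(u_j^{(n')})\big].
\end{equation}
The plain start is $u_j^{(0)}=\frac{b(0)}{b(\theta_j)}y$, and the rescaled start is $u_j^{(0)}=y$. With $\Phi(y)=u_{K-1}^{(N)}$, the $t$-th term of \eqref{eq:tele} equals $\TV(\rho_1,\Phi_\#\rho_0)$.

We collect the estimation errors of the step in
\[
\zeta(y)=\zeta_t(y)=\max_{j,n}\Big(\frac{|f_j(u_j^{(n)})|}r+d\,\|Df_j(u_j^{(n)})\|\Big).
\]
As $\kappa\le2h$ and $\tau\le\min\{1,b\}$, Assumptions~\ref{as2} and~\ref{as3} give, with $y\sim\rho_0$ in each step,
\begin{equation}\label{eq:zeta}
\Big(\sum_t\E\zeta_t\Big)^2\le T\sum_t\E\zeta_t^2\lesssim h^2T^2NK\,(L\es^2+d^2\ej^2)\lesssim\mathcal E^2 .
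\end{equation}

\paragraph{Step 2: bounding the velocity near a typical point.}
Write $\E_y$ for expectation given $X+Z=y$, and define
\[
\Omega_0=\big\{y:\ \E_y\,e^{|y-X|^2/4}\le e^L,\ \ |y|\le T^{c_1}\big\},\qquad
\Omega=\{y\in\R^d:\operatorname{dist}(y,\Omega_0)<r\}.
\]
Since $\E e^{|Z|^2/4}=2^{d/2}$ and $\E|X+Z|^2\le T^{c_0+2c_R}+d$, Markov's inequality gives
\begin{equation}\label{eq:typ}
\rho_0(\Omega_0^c)\le2T^{-K_1-1}.
\end{equation}

\begin{lemma}\label{lem:reg}
If the absolute constant $M$ is large enough, the following hold for each $y\in\Omega$.
\begin{itemize}
\item[(a)] The field $v$ extends holomorphically to complex $|\theta|<1/\eta$, $|u-y|<r$, and there $|v|/r+\|Dv\|_*\le\eta/8$.
\item[(b)] For all real $\theta\in[0,1]$ and $u\in\R^d$,
\[
|\nabla\log\rho_\theta(u)|+|v|/h\lesssim\sqrt L+|u-y|,\qquad \|Dv\|\lesssim h\,(L+|u-y|^2).
\]
\end{itemize}
\end{lemma}

\begin{proof}
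It suffices to treat $y\in\Omega_0$, provided we prove (a) on the larger ball $|u-y|<2r$. Put $\xi=y-X$, $z=u-y$, and
\[
w=\exp\Big(-\frac{\lambda-1}2|\xi|^2-\lambda z^\top\xi\Big),\qquad\langle F\rangle=\frac{\E_y[wF]}{\E_yw}.
\]
For real $\theta$ and $u$, Bayes' rule gives
\begin{equation}\label{eq:bayes}
v=-\kappa\big(z+\langle\xi\rangle\big),\qquad
Dv=-\kappa\big(I-\lambda\langle\xi\xi^\top\rangle+\lambda\langle\xi\rangle\langle\xi\rangle^\top\big).
\end{equation}

(a) Let $Q=1+|\xi|^2/(4L)$, so that $|\xi|\le\sqrt L\,Q$ and $|\xi|^2\le4LQ$. By Jensen's inequality, $\E_ye^Q\le e^2$. For complex $|\theta|<1/\eta$ and $|z|<2r$, \eqref{eq:kl} shows that the exponent of $w$ has modulus at most $Q/10$. Consequently
\[
|\E_yw-1|\le\E_ye^{Q/10}-1\le e^{1/5}-1<\tfrac12,\qquad \E_y[|w|Q]\le\E_y[Qe^{Q/10}]\lesssim1 .
\]
By dominated convergence, \eqref{eq:bayes} is therefore holomorphic, with $|\langle\xi\rangle|\lesssim\sqrt L$ and $\|\langle\xi\xi^\top\rangle\|_*\lesssim L$. Also $\|I\|_*=d\le L$. Thus $|v|/r+\|Dv\|_*\le ChL$ with an absolute $C$ that does not depend on $M$. Take $M\ge8C$.

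(b) Now the exponent of $w$ is real and has modulus at most $|\xi|^2/8+16|z|^2$. Jensen's inequality gives $\E_y|\xi|^2\le4L$, then $\E_yw\ge e^{-L/2-16|z|^2}$, and finally
\[
\langle|\xi|^2\rangle\le8\log\big\langle e^{|\xi|^2/8}\big\rangle\le 8\log\frac{e^{L+16|z|^2}}{e^{-L/2-16|z|^2}}=12L+256|z|^2 .
\]
Insert this in \eqref{eq:bayes} and in $\nabla\log\rho_\theta=-\lambda(z+\langle\xi\rangle)$.
\end{proof}

\paragraph{Step 3: controlling the position and the Jacobian together.}
For a pair $W=(u,J)$ of a vector and a matrix, set
\[
\nn W=|u|/r+\|J\|_*,\qquad V(\theta,W)=\big(v(\theta,u),\,Dv(\theta,u)J\big).
\]
Fix $y\in\Omega$ and let $W_0=(y,I)$. By Lemma~\ref{lem:reg}(a), $\nn V\le\eta/4$ when $|\theta|<1/\eta$ and $\nn{W-W_0}<1$. By (F1), the equation $W'=V(\theta,W)$ has a holomorphic solution $W^\star=(u^\star,J^\star)$ on $|\theta|<1/\eta$ with $W^\star(0)=W_0$. On $[0,1]$ it is real and stays within $\eta/4$ of $W_0$.

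\begin{lemma}\label{lem:loc}
If $C_3$ is large enough, $y\in\Omega$ and $\zeta(y)\le1/100$, then
\[
\nn{(\Phi(y),D\Phi(y))-W^\star(1)}\le12\big(\zeta(y)+\eta^{K+1}\big).
\]
In particular, $\nn{(\Phi(y),D\Phi(y))-W_0}<1/2$.
\end{lemma}

\begin{proof}
Let $J_j^{(n)}=\partial u_j^{(n)}/\partial y$, $W_j^{(n)}=(u_j^{(n)},J_j^{(n)})$ and $E_n=\max_j\nn{W_j^{(n)}-W^\star(\theta_j)}$. By \eqref{eq:gs} and the chain rule,
\begin{equation}\label{eq:pair}
W_i^{(n+1)}=W_0+\sum_ja_{ij}\Big[V(\theta_j,W_j^{(n')})+\big(f_j(u_j^{(n')}),\,Df_j(u_j^{(n')})J_j^{(n')}\big)\Big].
\end{equation}

\emph{Quadrature.} The derivative of $W^\star$ is bounded by $\eta/4$ on the disc of radius $1/\eta$. By Cauchy's estimate, it is within $\eta^{K+1}/2$ on $[0,1]$ of its Taylor polynomial of degree $K-1$. The weights $a_{ij}$ integrate that polynomial exactly over $[0,\theta_i]$. Since $\sum_j|a_{ij}|\le2$,
\begin{equation}\label{eq:quad}
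\nn{W^\star(\theta_i)-W_0-\textstyle\sum_ja_{ij}V(\theta_j,W^\star(\theta_j))}\le2\eta^{K+1}.
\end{equation}

\emph{The first sweeps.} The plain start may lie far from $y$. Let $R_n=\max_j|u_j^{(n)}-y|$, so that $R_0\le|y|\le2T^{c_1}$. By \eqref{eq:gs} and Lemma~\ref{lem:reg}(b),
\[
R_{n+1}\le Ch(\sqrt L+R_n+R_{n+1})+2\zeta r .
\]
As $h\sqrt L=80hLr$ and $hL$ is small, this yields $R_{n+1}\le T^{-1/2}R_n+r/8$. Hence $R_n\le2T^{c_1-n/2}+r/4$, and $R_n<r/2$ for all $n\ge n_0:=\lceil2c_1\rceil+4$. Lemma~\ref{lem:reg}(b) also shows that $\|Dv+Df_j\|\le T^C$ at every iterate. Each node update thus multiplies the largest $\|J_j^{(n)}\|$ seen so far by at most $1+2T^C$. There are fewer than $n_0K$ updates in the first $n_0$ sweeps, so $E_{n_0}\le T^{C'K}$, where $C'$ does not depend on $C_3$.

\emph{Contraction.} By Lemma~\ref{lem:reg}(a) and Cauchy's estimate, $u\mapsto(v,Dv)$ is $\eta/(4r)$-Lipschitz from the ball $|u-y|<r/2$ into the norm $\nn\cdot$. Since $\|J^\star\|\le2$, every $W=(u,J)$ with $u$ in this ball satisfies
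\[
\nn{V(\theta,W)-V(\theta,W^\star)}\le\frac{\eta}{2r}|u-u^\star|+\frac\eta8\|J-J^\star\|_*\le\eta\,\nn{W-W^\star}\qquad(0\le\theta\le1).
\]
The pair involving $f_j$ in \eqref{eq:pair} has norm at most $\zeta\,(2+E_{n'})$. Comparing \eqref{eq:pair} with \eqref{eq:quad}, we find for $n\ge n_0$ that
\begin{equation}\label{eq:rec}
E_{n+1}\le2(\eta+\zeta)(E_n+E_{n+1})+4\zeta+2\eta^{K+1}.
\end{equation}
Since $2(\eta+\zeta)\le\frac13$, we get $E_{n+1}\le\frac12E_n+6\zeta+3\eta^{K+1}$. Therefore $E_N\le2^{n_0-N}T^{C'K}+12\zeta+6\eta^{K+1}$. For large $C_3$, the first term is at most $T^{-K-1}\le\eta^{K+1}$.
\end{proof}

\paragraph{Step 4: controlling $\TV(q_1,p_1)$.}
Let $y\in\Omega$ and $\theta\in[0,1]$. On the convex set of real pairs with $\nn{W-W_0}\le\frac12$, we have $|\nabla\log\rho_\theta(u)|\lesssim1/r$ by Lemma~\ref{lem:reg}(b), and $|\operatorname{tr}(J^{-1}H)|\le2\|H\|_*$ for every matrix $H$. On this set, therefore,
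\begin{equation}\label{eq:lip}
(u,J)\mapsto\log\rho_\theta(u)+\log\det J\quad\text{is $C$-Lipschitz for }\nn\cdot .
\end{equation}
By \eqref{eq:cont} and the identity $(\log\det J^\star)'=\operatorname{div}v$, the product $\rho_\theta(u^\star)\det J^\star$ is constant in $\theta$, and so equals $\rho_0(y)$. Lemma~\ref{lem:loc} and \eqref{eq:lip} now give
\begin{equation}\label{eq:point}
\rho_1(\Phi(y))\,|\det D\Phi(y)|\ge\big(1-C\zeta(y)-C\eta^{K+1}\big)\rho_0(y).
\end{equation}
We take $C\ge100$. Then \eqref{eq:point} is trivial when $\zeta(y)>1/100$, so it holds on all of $\Omega$.

Suppose that $\Phi$ is injective on a Borel set $S$, and let $A$ be any Borel set. Integrating \eqref{eq:point} over $S\cap\Omega\cap\Phi^{-1}(A)$ and using (F2), we obtain
\[
\rho_0(\Phi^{-1}(A))-\rho_1(A)\le\rho_0(S^c)+\rho_0(\Omega^c)+C\,\E\zeta+C\eta^{K+1}.
\]
Take the supremum over $A$ and the infimum over $S$. By \eqref{eq:typ},
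\begin{equation}\label{eq:one}
\TV\big(q_{t-1},(\Phi_t)_\#q_t\big)\le\omega_t+2T^{-K_1-1}+C\,\E\zeta_t+C\eta^{K+1}.
\end{equation}
Summing over $t$ with \eqref{eq:tele} and \eqref{eq:zeta} gives $\TV(q_1,p_1)\lesssim T\eta^{K+1}+\mathcal E+T^{-K_1}+\sum_t\omega_t$, which is \eqref{eq:main}.

In case (a), $\omega_t=0$. In case (b), $\zeta\equiv0$, so Lemma~\ref{lem:loc} gives $|\Phi(y)-y|<r/2$ and $\|D\Phi(y)-I\|<1/2$ throughout $\Omega$. If $y,y'\in\Omega_0$ have the same image, then $|y-y'|<r$. The segment between them thus lies in $\Omega$, and the mean value inequality for $\Phi-\mathrm{id}$ gives $|y-y'|\le\frac12|y-y'|$. So $\Phi$ is injective on $\Omega_0$, and $\omega_t\le2T^{-K_1-1}$. The bound on $\omega_t$ for case (c) is proved in Appendix~\ref{app:inj}.\qed

\section{Discussion and future directions}
The nodes entered the proof only through exactness on polynomials and the bound $\sum_j|a_{ij}|\le2$. The order of the updates played no role, so the same proof covers Jacobi sweeps. Proposition~\ref{prop} uses a target far from the origin. For such a target the plain start is far from the exact trajectory, contrary to the estimate used in the proof of \cite[Lemma~3]{wh}. The rescaled start removes this defect at no cost. It would be useful to know whether the Jacobian error can be replaced by a divergence error, as it can in continuous time \cite{ldg}.

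\appendix

\section{The rescaled start: proof of Theorem~\ref{thm}(c)}\label{app:inj}
We keep the notation of Section~\ref{sec:proof}. With the rescaled start, $u_j^{(0)}=y$. Hence the continuous function
\[
\zeta^0(u)=\max_j\big(|f_j(u)|/r+d\|Df_j(u)\|\big)
\]
is at most $\zeta(u)$. We use this to show that the $f_j$ are Lipschitz on a large set, and then that the iterates rarely leave that set.

\begin{lemma}\label{lem:lusin}
There is a Borel set $S$ with $\rho_0(S^c)\lesssim d\,\E\zeta^2$ such that $\zeta^0\le\frac1{20}$ on $S$ and every $f_j$ is $\frac1{20}$-Lipschitz on $S\cap\Omega$.
\end{lemma}

\begin{proof}
Let $F=\sqrt{\rho_0}\,\zeta^0$. For a unit vector $\mathbf n$, put $F_{\mathbf n}(u)=\sup_{l>0}\frac1l\int_0^lF(u+x\mathbf n)\,dx$. The one-sided Hardy--Littlewood maximal operator has norm at most $2$ on $L^2(\R)$ \cite{hl}. Applying this on each line parallel to $\mathbf n$ gives $\int F_{\mathbf n}^2\le4\int F^2$. Define $g\ge0$ by $g^2=\rho_0^{-1}\E_{\mathbf n}F_{\mathbf n}^2$, with $\mathbf n$ uniform on the sphere. Then $g\ge\zeta^0$ and $\int g^2\rho_0\le4\E\zeta^2$. Let $S=\{g\le c/\sqrt d\}$ for a small absolute constant $c\le\frac1{20}$. By Markov's inequality, only the Lipschitz bound remains to be proved.

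Let $u,u'\in S\cap\Omega$ and $l=|u-u'|>0$. If $l\ge r/(3\sqrt d)$, then $|f_j(u)-f_j(u')|\le2rc/\sqrt d\le6cl$.

Otherwise, call a point $p$ \emph{bad for $u$} if $F_{\mathbf n}(u)>4c\sqrt{\rho_0(u)/d}$, where $\mathbf n$ is the direction of $p-u$. This has probability at most $\frac1{16}$ under $\mathcal N(u,l^2I)$, and the same holds with $u'$ in place of $u$. The two Gaussians are within $\frac12$ in total variation by Pinsker's inequality. Under the first, $|p-u|>2\sqrt d\,l$ has probability at most $\frac14$. As $\frac2{16}+\frac12+\frac14<1$, some $p$ is bad for neither point and lies within $3\sqrt d\,l<r$ of both. By Lemma~\ref{lem:reg}(b), $\rho_0\asymp\rho_0(u)$ on the segment from $u$ to $p$. Integrating $\|Df_j\|\le F/\sqrt{\rho_0}$ along it gives
\[
|f_j(p)-f_j(u)|\lesssim|p-u|\,F_{\mathbf n}(u)/\sqrt{\rho_0(u)}\le12cl .
\]
The same bound holds for $u'$. So $f_j$ is $Cc$-Lipschitz on $S\cap\Omega$, and we choose $c$ small.
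\end{proof}

Put $\hat v_j=v(\theta_j,\cdot)+f_j$ and let $y\in\Omega_0$. By Lemmas~\ref{lem:reg}(a) and~\ref{lem:lusin},
\begin{equation}\label{eq:hat}
\text{on }S\cap\{|u-y|<r\}:\qquad|\hat v_j|/r+\|D\hat v_j\|_*\le\tfrac1{10},\quad\text{and $\hat v_j$ is $\tfrac1{10}$-Lipschitz.}
\end{equation}
List the iterates, as functions of $y$, in the order of their computation: $U_0=\mathrm{id},U_1,\dots,U_m=\Phi$, where $m=N(K-1)$. For $k\ge1$, each has the form $U_k=\mathrm{id}+\sum_ja_{ij}\,\hat v_j\circ U_{k_j}$ with all $k_j<k$. Let
\[
G_k=\{y\in\Omega_0:\ U_l(y)\in S\text{ for all }l<k\}.
\]
We claim that, for $y,y'\in G_k$ with $|y-y'|\le r/2$,
\begin{equation}\label{eq:ind}
\nn{(U_k(y),DU_k(y))-(y,I)}\le\tfrac14,\qquad|U_k(y)-U_k(y')-(y-y')|\le\tfrac12|y-y'| .
\end{equation}
This is clear for $k=0$. If it holds for all $l<k$, then $U_l(y)$ and $U_l(y')$ lie in $S$ and within $3r/4$ of $y$. By \eqref{eq:hat}, the two left sides are at most $2\cdot\frac1{10}\cdot\frac54$ and $2\cdot\frac1{10}\cdot\frac32|y-y'|$. This proves the claim.

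By the first bound in \eqref{eq:ind}, two points of $G_k$ with the same image under $U_k$ are within $r/2$ of each other. By the second, they coincide. So $U_k$ is injective on $G_k$. By \eqref{eq:lip}, also $\rho_0(U_k)\,|\det DU_k|\gtrsim\rho_0$ there. Thus (F2) gives
\[
\rho_0(G_k\setminus G_{k+1})=\rho_0\big(G_k\cap U_k^{-1}(S^c)\big)\lesssim\rho_0(S^c)\lesssim d\,\E\zeta^2 .
\]
It follows that $\omega_t\le\rho_0(G_m^c)\lesssim T^{-K_1-1}+NKd\,\E\zeta_t^2$. Since $NKd\lesssim d\log^3T\le T$, \eqref{eq:zeta} yields $\sum_t\omega_t\lesssim T^{-K_1}+\mathcal E^2$. If $\mathcal E\le1$, the other terms of \eqref{eq:main} absorb this. If $\mathcal E>1$, there is nothing to prove.\qed

\section{The counterexample: proof of Proposition~\ref{prop}}\label{app:ex}
We perturb the score at the middle node of one step. The first three iterates at that node lie in three distant regions, where the perturbation can be chosen independently. We use them to create near-jumps at a small cost in mean square. These place all later iterates where the perturbation is almost flat, and the step becomes three-to-one.

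\paragraph{Reduction to one step.}
The times $1-\bar\alpha_t$ run from $o(1)$ to $1-o(1)$ in increments of at most $h$. So some step $t$ has $\tau_0\in[\frac13,\frac23]$ and $\Delta_t\ge1/(4T)$. For this step, write $\kappa_j=\kappa(\theta_j)$ and abbreviate $\kappa=\kappa_0$. Then $1/(2T)\le\kappa\le h$ and $\kappa_j=\kappa(1+O(\kappa))$. Put
\[
\delta=\kappa^{3/4},\qquad m=\kappa^{-13/4},
\]
and choose the constant $X_0$ so that $X=m$. Then $|X_0|\le T^4$, and $v(\theta_j,u)=-\kappa_j(u-m)$. We take $f_1(u)=3\phi(u-m)$, for a smooth function $\phi=O(\delta)$ constructed below. All other scores are exact.

The other steps are then affine maps, and by case (b) their errors \eqref{eq:one} sum to $o(1)$. Any $C_3>0$ suffices for this, since for $\zeta=0$ and $d=1$ the recursion \eqref{eq:rec} contracts by $O(\eta)=T^{-1+o(1)}$ per sweep. In particular these maps are nonconstant, so they preserve total variation. Hence $\TV(q_1,p_1)=\TV(\rho_1,\Phi_\#\rho_0)+o(1)$.

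\paragraph{The recursion.}
Let $z=y-m\sim\mathcal N(0,1)$, $A_n=u_1^{(n)}-m$ and $B_n=u_2^{(n)}-m$. The weights are $(a_{1j})=(\frac5{24},\frac13,-\frac1{24})$ and $(a_{2j})=(\frac16,\frac23,\frac16)$, so
\begin{equation}\label{eq:AB}
\begin{aligned}
A_{n+1}&=(1-\tfrac5{24}\kappa_0)z-\tfrac13\kappa_1A_n+\tfrac1{24}\kappa_2B_n+\phi(A_n),\\
B_{n+1}&=(1-\tfrac16\kappa_0)z-\tfrac23\kappa_1A_{n+1}-\tfrac16\kappa_2B_n+2\phi(A_{n+1}).
\end{aligned}
\end{equation}
The plain start is $u_j^{(0)}=(1+2\kappa\tau_0\theta_j)^{-1/2}(m+z)$. Let $\bar A_n,\bar B_n$ be the iterates for $\phi=0$. They are affine in $z$, with slopes $1+O(\kappa)$. With $H=\tau_0\kappa m\asymp\kappa^{-9/4}$, their values at $z=0$ satisfy
\begin{equation}\label{eq:far}
\bar A_0\sim-\tfrac12H,\quad\bar B_0\sim-H,\quad\bar A_1\sim\tfrac18\kappa H,\quad\bar B_1\sim\tfrac16\kappa H,\quad\bar A_2\sim-\tfrac5{144}\kappa^2H .
\end{equation}
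For $\phi=0$, a sweep is an $O(\kappa)$-contraction with a fixed point $(\mu z,\nu z)$, where $\mu,\nu=1+O(\kappa)$. Let $|z|\le\log T$. Since $\kappa^3H\asymp\delta$, for any $\phi=O(\delta)$ the pair $(A_n,B_n)$ is within $O(\delta)$ of $(\mu z,\nu z)$ for all $n\ge3$. Then \eqref{eq:AB} gives
\begin{equation}\label{eq:late}
A_{n+1}=\mu z+\phi(A_n)+O(\kappa\delta),\qquad B_{n+1}=\nu z+2\phi(A_{n+1})+O(\kappa\delta)\qquad(n\ge3).
\end{equation}

\paragraph{The perturbation near the origin.}
For $k\in\mathbb Z$, let $I_k=[(k-\frac12)\delta,(k+\frac12)\delta)$, and let $\bar k\in\{0,1,2\}$ be the residue of $k$ modulo $3$. Define
\[
P(x)=x+\bar k\delta-\delta(x-k\delta)\qquad(x\in I_k).
\]
The map $k\mapsto k+\bar k$ permutes $\mathbb Z$, so the intervals $P(I_k)$ are disjoint, with gaps of length $\delta^2$. On the $\delta^2/4$-neighborhood of each $P(I_k)$, let $\phi$ be the affine function with $\phi(P(x))=P(x)-x$ for $x\in I_k$. Its slope is $O(\delta)$. Join these pieces smoothly, keeping $\phi=O(\delta)$ and $\phi'=O(1/\delta)$. We use this definition on $[-2\log T,2\log T]$.

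Suppose that $|z|\le\log T$ and $A_3=P(\mu z)$. Since $\delta^3\le\kappa\delta=o(\delta^2)$, induction in \eqref{eq:late} gives
\begin{equation}\label{eq:lock}
|A_n-P(\mu z)|<\delta^2/4\quad\text{and}\quad\phi'(A_n)=O(\delta)\qquad\text{for all }n\ge3 .
\end{equation}

\paragraph{The perturbation in the three distant regions.}
We now arrange that $A_3=P(\mu z)$ for most $z$. Let $\Gamma$ be the set of endpoints of the $I_k$. Call $z$ \emph{regular} if $|z|\le\log T$ and $\operatorname{dist}(\mu z,\Gamma)>2\kappa^6\delta$. This fails with probability $O(\kappa^6)$. Choose two smooth functions as follows.
\begin{itemize}
\item $\tilde P$ equals $P$ except within $\kappa^6\delta$ of $\Gamma$, and satisfies $\tilde P(x)=x+O(\delta)$ and $\tilde P'=O(\kappa^{-6})$.
\item $\chi$ is $\delta$-periodic, with $\chi=O(\kappa^6\delta)$ and $-C\kappa^6\le\chi'\le1$. Within $\kappa^6\delta$ of $\Gamma$ we have $\chi'=1$, and beyond distance $2\kappa^6\delta$ we have $\chi'=O(\kappa^6)$.
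\end{itemize}
For $|z|\le\log T$, we prescribe
\[
A_1=\bar A_1+\kappa^{-2}\chi(\mu z),\qquad A_2=\bar A_2+\kappa^{-4}\chi(\mu z),\qquad A_3=\tilde P(\mu z).
\]
The deviations $g_l=A_l-\bar A_l$ are $O(\delta)$ for $l=1,2,3$. For $n=0,1,2$,
\begin{equation}\label{eq:der}
A_n'\gtrsim1+\kappa^{-2n}|\chi'(\mu z)|,\qquad|g_{n+1}'|\lesssim\delta+\kappa^{-2n-2}|\chi'(\mu z)| .
\end{equation}
At regular $z$, the definitions give the stronger bound $g_l'=O(\delta)$ for $l=1,2,3$.

Write $\phi_n(z)$ for the value to be assigned to $\phi(A_n(z))$. By \eqref{eq:AB}, the vector $(g_1,g_2,g_3)$ is obtained from $(\phi_0,\phi_1,\phi_2)$ by a constant lower triangular matrix of the form $I+O(\kappa)$. Inverting it expresses $\phi_n$ as a combination of $g_1,\dots,g_{n+1}$ with bounded constant coefficients.

The maps $A_0,A_1,A_2$ have positive derivative on $[-\log T,\log T]$. Their ranges have length $O(\log T)$ and, by \eqref{eq:far}, lie at distances of order $\kappa^{-9/4}$, $\kappa^{-5/4}$ and $\kappa^{-1/4}$ from the origin. They are thus far from each other and from $[-2\log T,2\log T]$. Define $\phi=\phi_n\circ A_n^{-1}$ on the $n$-th range. The iterates $A_1,A_2,A_3$ are then the prescribed ones.

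On these ranges, $\phi=O(\delta)$. The derivative $\phi'(A_n)=\phi_n'/A_n'$ is $O(\kappa^{-2})$ by \eqref{eq:der}, and it is $O(\delta)$ at regular $z$. Extend $\phi$ smoothly to $\R$, keeping $\phi=O(\delta)$ and $\phi'=O(\kappa^{-2})$.

\paragraph{The errors are small.}
For regular $z$ we have $A_3=P(\mu z)$. With \eqref{eq:lock}, this gives $\phi'(A_n)=O(\delta)$ for every $n\ge0$. Therefore
\[
\E\,\phi(A_n)^2+\E\,\phi'(A_n)^2\lesssim\delta^2+\kappa^6\kappa^{-4}\lesssim\delta^2\qquad(0\le n\le N).
\]
The score error and its derivative are $O(|\phi|/\kappa)$ and $O(|\phi'|/\kappa)$, and only one step contributes. So Assumptions~\ref{as2} and~\ref{as3} hold with $\es^2,\ej^2\lesssim\delta^2/(\kappa^2T)\lesssim T^{-1/2}$.

\paragraph{The output is far from the target.}
Let $z$ be regular, with $\mu z\in I_k$. By \eqref{eq:late} and \eqref{eq:lock},
\[
(\mu/\nu)B_N=\mu z+2\bar k\delta+O(\delta^2).
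\]
This point lies within $O(\delta^2)$ of $I_{k+2\bar k}$, and $k+2\bar k$ is divisible by $3$. So, with probability $1-o(1)$, the output $\Phi(y)=m+B_N$ lies in a fixed periodic set of period $O(\delta)$ and density $\frac13+O(\delta)$. The law $\rho_1$ is Gaussian with variance $1+o(1)$, so it gives this set mass $\frac13+o(1)$. Hence $\TV(\rho_1,\Phi_\#\rho_0)\ge\frac23-o(1)$.\qed

\end{document}
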